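# The exact φ-mixing rates for asymptotic normality of the internal estimator and of partial sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li and Chen proved that the internal kernel regression estimator has the same normal limit under φ-mixing as under independence, provided that $\sum\varphi^{1/2}(n)<\infty$. For strictly stationary data and an interior point, under their moment, joint density and bandwidth conditions, we show that $\varphi(n)=o((\log n)^{-1/2})$ is enough. For bandwidths $n^{-\beta}$, no weaker monotone bound on $\varphi$ is enough.

The method also gives the exact rate in the classical central limit theorem. Let $a(n)$ be nonincreasing. The theorem holds for every strictly stationary sequence with finite variance, $\operatorname{Var}S_n\to\infty$ and $\varphi(n)\le a(n)$ if and only if $\sum a(n)/(n\sqrt{\log n})<\infty$. For $a(n)=(\log n)^{-\gamma}$ this means $\gamma>1/2$, whereas Ibragimov's condition of 1975 requires $\gamma>2$.

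**MSC:** 62G08; 62G20; 60F05; 60G10

**Keywords:** Asymptotic normality; Internal estimator; φ-mixing; Central limit theorem; Sharp mixing rate

## 1 Introduction

Let $(X_i,Y_i)\in R^d\times R$ follow the regression model
$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0,\qquad 1\le i\le n.$$
Take a kernel $K$ and a bandwidth $h=h_n\to0$, and write $K_h(u)=h^{-d}K(u/h)$. When the density $f$ of $X_1$ is known, $m(x)$ can be estimated by the internal estimator
$$\widehat m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{f(X_i)}.\tag{1.1}$$
It goes back to Mack and Müller [1] and Jones et al. [2]. Linton and Jacho-Chávez [3] treated a version with estimated density, and Shen and Xie [4] proved strong consistency for dependent data.

For a strictly stationary sequence, let $\mathcal F_i^j$ be generated by the terms with indices from $i$ to $j$, and put
$$\varphi(n)=\sup\{|P(B|A)-P(B)|:\ j\ge1,\ A\in\mathcal F_1^j,\ P(A)>0,\ B\in\mathcal F_{j+n}^\infty\}.$$
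The sequence is φ-mixing if $\varphi(n)\to0$. Li, Li and Chen [5] showed that (1.1) has the same normal limit as for independent data when $\sum\varphi^{1/2}(n)<\infty$. That condition forces $\varphi(n)=o(n^{-2})$. We ask how slowly $\varphi$ may really decrease.

The same question has a long history for the partial sums $S_n$ of a strictly stationary sequence with finite variance. Write $\sigma_n^2=\operatorname{Var}S_n$. The condition $\sum\varphi^{1/2}(n)<\infty$ comes from Ibragimov [6]. In [7] he replaced it by $\sum\rho(2^n)<\infty$, where $\rho\le2\varphi^{1/2}$ is the maximal correlation coefficient. In terms of $\varphi$ this gives
$$\sum_{n}\varphi^{1/2}(2^n)<\infty,\tag{1.2}$$
which is the weakest φ-mixing rate for this problem that we know of. Bradley [8] showed that the condition on $\rho$ is essentially sharp. Normal limits for kernel density estimators under logarithmic ρ-mixing rates are due to Bradley [9]; see also Zhao and Lin [10].

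Ibragimov conjectured that under φ-mixing no rate is needed for $S_n/\sigma_n$ to be asymptotically normal when $\sigma_n\to\infty$ (see [11]). Peligrad [12] proved this when $\liminf\sigma_n^2/n>0$, and Utev [13] proved a Lindeberg theorem that needs no rate. The difficulty in both problems therefore lies in the variance.

We find the exact rate for both problems. For the internal estimator it is
$$\varphi(n)\sqrt{\log n}\to0,\tag{1.3}$$
and for partial sums it is
$$\sum_{n\ge2}\frac{\varphi(n)}{n\sqrt{\log n}}<\infty.\tag{1.4}$$

The square root arises as follows. Each doubling of $n$ changes $\sigma_n^2/n$ by the normalized covariance of a past block and a future block. There are $k$ doublings between $2^k$ and $2^{2k}$. Bounding them one at a time gives $k\varphi^{1/2}$, and hence (1.2). However, a single total variation bound governs all $k$ pairs of blocks together, and stationarity makes distant scales almost independent. The total change is therefore only of order $\sqrt k\,\varphi$. Our examples attain this order by spreading a small bounded drift over $k$ scales.

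A similar square summation over scales underlies the Ibragimov–Solev criterion for absolute regularity of Gaussian sequences [14, Chap. IV]. The link between $\liminf\sigma_n^2/n=0$ and possible counterexamples goes back to Herrndorf [15], and rare large values are also used in the ρ-mixing examples of [8].

Theorem 3.4 implies that Ibragimov's conjecture is false. We recall, but have not been able to verify, that a computer-generated counterexample built from Gaussian noise, rare spikes and bounded feedback was announced in 2026. We claim no priority for the failure of the conjecture or for that general form of example. The point of Theorem 3.4 is that failure occurs at every rate not covered by (1.4).

As to notation, $\|u\|$ is the maximum norm on $R^d$, $|y|$ is the Euclidean norm of a finite sequence, and $\|\cdot\|_p$ is the $L^p$ norm. The letters $c,C$ denote positive constants that may change from line to line. Convergence in distribution is written $\xrightarrow{\mathscr D}$.

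## 2 Some assumptions

The following conditions concern the regression problem only.

**Assumption 2.1** The kernel is symmetric, $|K|\le\bar K<\infty$, $\int K=1$, and $\int(1+\|u\|^2)|K(u)|\,du<\infty$.

**Assumption 2.2** The density $f$ has compact support $S_f$, and $\inf_{S_f}f>0$. The point $x$ is interior to $S_f$, and $m$ has bounded second derivatives near $x$. The function $E(Y_1^2|X_1=u)/f(u)$ is positive and continuous at $u=x$.

**Assumption 2.3** The sequence $\{(X_i,Y_i)\}$ is strictly stationary, and $(X_1,X_{j+1})$ has a density $f_j$. For some $0<\delta\le1$,
$$\sup_{u\in S_f}E(|Y_1|^{2+\delta}|X_1=u)f(u)<\infty,\tag{2.1}$$
and
$$\sup_{j\ge1}\ \sup_{u,v\in S_f}E(|Y_1Y_{j+1}|\,|X_1=u,X_{j+1}=v)f_j(u,v)<\infty.\tag{2.2}$$

*Remark 2.1* Conditions (2.1) and (2.2) are those of [5]. We make explicit that $\int K=1$ and that $x$ is interior, since the bias bound needs both. One condition is stronger than in [5]: that paper assumes stationarity only for pairs of observations, while our proof uses strict stationarity.

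## 3 Exact mixing rates for the internal estimator and for partial sums

Theorems 3.1 and 3.2 concern the estimator. Theorems 3.3 and 3.4 concern partial sums.

**Theorem 3.1** *Suppose that Assumptions 2.1–2.3 and (1.3) hold. If $nh^d\to\infty$ and $nh^{d+4}\to0$, then*
$$\sqrt{nh^d}\,[\widehat m_n(x)-m(x)]\xrightarrow{\mathscr D}N(0,\sigma^2(x)),\qquad\sigma^2(x)=\frac{E(Y_1^2|X_1=x)}{f(x)}\int K^2.\tag{3.1}$$

**Theorem 3.2** *Let $K$ satisfy Assumption 2.1, and let $h=n^{-\beta}$ with $1/(d+4)<\beta<1/d$. Let $a(n)$ be nonincreasing with $\limsup a(n)\sqrt{\log n}>0$. Then there is a model satisfying Assumptions 2.2 and 2.3 at $x=0$, with $\varphi(n)\le a(n)$ for all $n$, in which (3.1) fails. In this model the $X_i$ are independent and uniform, $m\equiv0$, and the errors have Gaussian tails.*

**Theorem 3.3** *Let $\{\xi_t\}$ be a strictly stationary real sequence with $E\xi_1=0$ and $E\xi_1^2<\infty$, and let $S_n=\xi_1+\dots+\xi_n$. Under (1.4), $\sigma_n^2/n$ has a finite limit $\sigma^2$, and $S_n/\sqrt n\xrightarrow{\mathscr D}N(0,\sigma^2)$. If in addition $\sigma_n\to\infty$, then $\sigma^2>0$, so that $S_n/\sigma_n\xrightarrow{\mathscr D}N(0,1)$.*

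**Theorem 3.4** *Let $a(n)$ be nonincreasing and nonnegative with $\sum_{n\ge2}a(n)/(n\sqrt{\log n})=\infty$. Then there is a strictly stationary centered sequence with finite variance, $\sigma_n\to\infty$ and $\varphi(n)\le a(n)$ for all $n$, such that no deterministic centering and scaling makes $S_n$ converge in distribution to $N(0,1)$.*

*Remark 3.1* For the rate $(\log n)^{-\gamma}$, both problems have the threshold $\gamma>1/2$. The two conditions nevertheless differ: the rate $(\log n)^{-1/2}(\log\log n)^{-1}$ satisfies (1.3) but not (1.4). The estimator needs less because (2.2) makes the lags of order $o(h^{-d})$ negligible. Only lags between $n^c$ and $n$ remain.

## 4 Conclusion

For strictly stationary data, the polynomial mixing rate in [5] can be lowered to $o((\log n)^{-1/2})$. For the bandwidths $n^{-\beta}$ it cannot be lowered further. The variance inequality behind this fact needs only second moments, and so it also identifies (1.4) as the exact φ-mixing rate for the central limit theorem with finite variance.

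Exactness here refers to conditions on the rate, since an individual process may mix more slowly and still have a normal limit. We do not know whether Theorem 3.1 holds under the pairwise stationarity used in [5].

## 5 Some lemmas and the proofs of the theorems

We index stationary sequences by all integers, which does not change $\varphi$, and we denote the shift by $\vartheta$. We use the following standard facts about $\mathcal F_{-\infty}^0$ and $\mathcal F_n^\infty$; see [16].

- Conditioning on the past changes the probability of a future event by at most $\varphi(n)$, almost surely.
- The joint law of past and future is within total variation distance $\varphi(n)$ of the product law.
- A past variable and a future variable have correlation at most $2\varphi^{1/2}(n)$ in absolute value.
- A pair of independent copies of the sequence has coefficients at most $2\varphi(n)$.

**Lemma 5.1** (Utev [13]) *Let $\{\xi_{ni},1\le i\le n\}$ be an array of centered square integrable variables, with $s_n^2=\operatorname{Var}\sum_i\xi_{ni}>0$. Suppose that the φ-mixing coefficients of the rows satisfy $\sup_n\varphi_n(k)\to0$ as $k\to\infty$. Suppose also that $s_n^{-2}\sum_iE[\xi_{ni}^2;|\xi_{ni}|>\varepsilon s_n]\to0$ for every $\varepsilon>0$. Then $\sum_i\xi_{ni}/s_n\xrightarrow{\mathscr D}N(0,1)$.*

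The next estimates are of a familiar kind (compare [7, 12]). We prove them in the form needed.

**Lemma 5.2** *Let $\{\xi_t\}$ be strictly stationary with $\varphi(q)\le1/25$. The constants below depend only on $q$.*

(i) *Let $|\xi_t|\le b$, and let the centered partial sums satisfy $\|S_u\|_2\le\sigma$ for $u\le n$. Then $E\exp(c|S_n|/(\sigma+b))\le2$.*

(ii) *Let $F$ be a function of $w\ge q$ consecutive terms, which may be vectors. For $N=2^iw$,*
$$\Big\|\frac1N\sum_{t=1}^N(F\circ\vartheta^t-EF)\Big\|_2\le C2^{-i/4}\|F\|_2.$$

(iii) *Let $E_t\in\sigma(\xi_t)$, $t\ge1$, be events with $\sum P(E_t)\le1/4$, and let $N$ be the number of them that occur. Then $P(N>iq\,|\mathcal F_{-\infty}^0)\le2^{-i}$.*

*Proof* (i) For $z\ge0$, let $T$ be the first $u$ with $|S_u|>z$. On $\{T\le n\}$, the number $|S_{\min(T+q-1,n)}|$ is within $2qb$ of $z$. The sum of the remaining terms exceeds $3\sigma$ in modulus with conditional probability at most $1/9+1/25<1/4$. Hence, with $y=2qb+3\sigma$,
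$$P(|S_n|>z+y)\le\tfrac14P(T\le n)\le\tfrac13P(|S_n|>z-y).$$
Iteration gives the exponential tail.

(ii) Let $s(u)$ be the $L^2$ norm of a centered sum of $u$ terms. Split a sum of $2u$ terms into halves, and move the second half forward by $2w$. The halves then have correlation at most $2/5$. So $s(2u)\le\sqrt{2.8}\,s(u)+4w\|F\|_2$. Now use $\sqrt{2.8}<2^{3/4}$ and $s(w)\le w\|F\|_2$.

(iii) Occurrence number $iq+1$ comes at least $q$ steps after occurrence number $(i-1)q+1$. Given the past at the earlier time, its probability is at most $1/4+1/25<1/2$. □

For a real stationary sequence and a Borel set $D$, define
$$V^D(n)=\frac1n\operatorname{Var}\sum_{t=1}^n\xi_t1(\xi_t\in D),\qquad M_k=\max\Big\{1,\ \sup_D\max_{0\le j\le k}V^D(2^j)\Big\}.$$
We write $V(n)$ when $D=R$. Binary expansion and the triangle inequality give
$$V^D(u)\le12M_k,\qquad u\le2^k.\tag{5.1}$$

Suppose that $V(u)\le B$ for all $u\le n$. Cut the sum into $i=\lfloor n/b\rfloor\ge1$ blocks of length $b$ and a remainder. In each covariance of two blocks, separate the first $\lfloor\sqrt b\rfloor$ terms of the later block. This gives
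$$|V(n)-V(b)|\le CB\big(i^{-1/2}+i\varphi^{1/2}(\lfloor\sqrt b\rfloor)+ib^{-1/4}\big).\tag{5.2}$$
Under φ-mixing the bracket tends to zero if $b$ is a power of two and $n/b\to\infty$ slowly enough. It is therefore enough to study powers of two.

The next lemma is the main step.

**Lemma 5.3** *Let $\{\xi_t\}$ be strictly stationary and real, with $E\xi_0^2\le1/4$ and $\varphi(q)\le1/50$. Put*
$$e_k=\sqrt k\,\varphi(2^{k/2})+k^{-1/100}.$$
*There are constants $C_*$ and $k_*$, depending only on $q$, such that for even $k\ge k_*$, for $k\le k'\le2k$ and for all $D$,*
$$|V^D(2^{k'})-V^D(2^k)|\le C_*e_kM_{2k}.\tag{5.3}$$
*In particular, if $C_*e_k\le1/2$, then*
$$M_{2k}\le(1+2C_*e_k)M_k.\tag{5.4}$$

*Proof* Inequality (5.3) gives $M_{2k}\le M_k+C_*e_kM_{2k}$, and $M_{2k}$ is finite. So (5.4) follows from (5.3).

Replacing $\xi_t$ by $\xi_t1(\xi_t\in D)$, we may take $D=R$. Write $M=M_{2k}$, $r=2^{k/2}$ and $\varphi=\varphi(r)$. We may assume that $\varphi\le k^{-1/2}$, since otherwise (5.3) is trivial. For $k\le j<k'$ let
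$$A_j=2^{-j/2}\sum_{u=1}^{2^j}(\xi_{1-u}-E\xi_0),\qquad B_j=2^{-j/2}\sum_{u=1}^{2^j}(\xi_{r+u}-E\xi_0).$$
With no gap, $EA_jB_j$ would equal $V(2^{j+1})-V(2^j)$. By (5.1), the gap changes it by at most $CM(r/2^j)^{1/2}$. These errors sum to $CM2^{-k/4}$, so it remains to bound $\sum_jEA_jB_j$.

Put $L=k^{1/32}$. Split each $\xi_t$ according to the three ranges
$$|\xi_t|\le2^{j/2},\qquad2^{j/2}<|\xi_t|\le L2^{j/2},\qquad|\xi_t|>L2^{j/2},$$
and center each part. This gives $A_j=A_j^{(1)}+A_j^{(2)}+A_j^{(3)}$, and likewise for $B_j$.

Let $E^*$ denote expectation when the $B$'s are computed from an independent copy of the sequence. For any function $F$ of the $A$'s and $B$'s and any $p>1$, the total variation bound and Hölder's inequality give
$$|EF-E^*F|\le(2\varphi)^{1-1/p}(E|F|^p+E^*|F|^p)^{1/p}.\tag{5.5}$$

*Step 1: distant scales are almost independent.* Let $T_j=A_j^{(1)}B_j^{(1)}/M$. This step is valid under both $E$ and $E^*$; in the second case the shift acts on both copies. By Lemma 5.2(i), each moment of $A_j^{(1)}/\sqrt M$, $B_j^{(1)}/\sqrt M$ and $T_j$ is bounded by a constant.

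For $t\le2^i$, (5.1) gives
$$\|A_i^{(1)}\circ\vartheta^t-A_i^{(1)}\|_2\le C\sqrt M\,(t/2^i)^{1/2},$$
and the same holds for $B_i^{(1)}$. Using $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$, we get
$$\|T_i\circ\vartheta^t-T_i\|_2\le C(t/2^i)^{1/6}.\tag{5.6}$$

Let $F$ be a function of $T_k,\dots,T_j$. Let $H$ be either $T_i$ with $i\ge j+g$, or $\exp(\mathrm i\lambda\sum_{i\in I}T_i)$ with $|\lambda|\le1$ and $\min I\ge j+g$. We claim that
$$|EFH-EF\,EH|\le C2^{-g/12}\|F\|_2.\tag{5.7}$$
We may assume that $g\ge4$ and $EF=0$. The variable $F$ depends on at most $w=2^{j+2}$ consecutive terms. Take $N=2^{\lfloor g/2\rfloor}w\le2^{j+g}$. By stationarity,
$$EFH=E\Big[H\,\frac1N\sum_{t=1}^NF\circ\vartheta^t\Big]+\frac1N\sum_{t=1}^NE\big[(F\circ\vartheta^t)(H\circ\vartheta^t-H)\big].$$
By Lemma 5.2(ii), the first term is at most $C2^{-g/8}\|F\|_2$ in modulus. By (5.6), the second is at most $C\|F\|_2\sum_{i\ge j+g}(N/2^i)^{1/6}$. This proves (5.7).

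*Step 2: the small values.* Divide the indices $j$ into consecutive groups of length $g=\lceil36\log_2k\rceil$, the last possibly shorter. Keep either the odd groups or the even groups. Let $W_1,W_2,\dots$ be the sums of $T_j$ over the groups kept. Define
$$\chi(\lambda)=E\exp\Big(\mathrm i\lambda\sum_bW_b\Big),\qquad\Pi(\lambda)=\prod_bE\exp(\mathrm i\lambda W_b),$$
and define $\chi^*,\Pi^*$ in the same way with $E^*$.

By (5.7), $|\operatorname{Cov}(T_i,T_j)|\le C2^{-|i-j|/12}$. So $\sum W_b$ has variance at most $C_0k$ under both laws, where we take $C_0\ge1$. For $0\le\lambda\le\lambda_0=(C_0k)^{-1/2}$ it follows that $|\chi|,|\chi^*|\ge1/2$.

Repeated use of (5.7) gives $|\chi-\Pi|+|\chi^*-\Pi^*|\le Ck^{-2}$. Also $|\chi-\chi^*|\le2\varphi$. Hence, for large $k$,
$$|\Pi(\lambda)/\Pi^*(\lambda)-1|\le C(\varphi+k^{-2})\le\tfrac12,\qquad0\le\lambda\le\lambda_0.$$
Therefore the continuous arguments of $\Pi$ and $\Pi^*$ that vanish at $0$ differ by at most $C(\varphi+k^{-2})$.

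Let $\kappa_b$ and $\kappa_b^*$ be the third central moments of $W_b$ under the two laws. The characteristic function of $W_b-EW_b$ has real part $1+O(\lambda^2g^2)$ and imaginary part $-\lambda^3\kappa_b/6+O(\lambda^5g^5)$. Thus
$$\arg E\exp(\mathrm i\lambda W_b)=\lambda EW_b-\lambda^3\kappa_b/6+O(\lambda^5g^5).$$
The same expansion holds under $E^*$, where $E^*W_b=0$. Applying (5.5) with $p=2$ to the first three powers of $W_b$ gives $|\kappa_b-\kappa_b^*|\le Cg^3\varphi^{1/2}$.

Now compare the two arguments at $\lambda_0$ and divide by $\lambda_0$. We obtain
$$\Big|\sum_bEW_b\Big|\le C\big(\sqrt k\,\varphi+k^{-3/2}+g^3\varphi^{1/2}+g^5/k\big)\le Ce_k.$$
Adding the odd and even groups shows that $|\sum_jEA_j^{(1)}B_j^{(1)}|\le CMe_k$.

*Step 3: the mixed products.* Lemma 5.2(i) gives
$$\Big\|\max_j\big(|A_j^{(1)}|+|A_j^{(2)}|\big)\Big\|_{24}\le C\sqrt M\,L\log k.\tag{5.8}$$
For $u\le2^{2k}$ put $y_u=u^{-1/2}|\xi_{r+u}|1(\xi_{r+u}^2>u)$, and let $\Sigma=\sum_uy_u$. Summing a geometric series in $j$, we find
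$$\sum_j\big(|B_j^{(2)}|+|B_j^{(3)}|\big)\le C(\Sigma+E\Sigma).$$
Since $\sum_uP(\xi_0^2>u)\le1/4$, Lemma 5.2(iii) shows that the number $N$ of nonzero $y_u$ satisfies $\|N\|_{24}\le C$. Moreover,
$$E\max_uy_u^{3/2}\le E\Big[|\xi_0|^{3/2}\sum_{u<\xi_0^2}u^{-3/4}\Big]\le4E\xi_0^2\le1.$$
As $\Sigma\le N\max y_u$, Hölder's inequality gives
$$\Big\|\sum_j\big(|B_j^{(2)}|+|B_j^{(3)}|\big)\Big\|_{24/17}\le C.\tag{5.9}$$

The same proofs give (5.8) and (5.9) with $A$ and $B$ exchanged. Let $F=\sum_jA_j^{(\alpha)}B_j^{(\alpha')}$, where $(\alpha,\alpha')$ is neither $(1,1)$ nor $(3,3)$. One factor is covered by (5.8) and the other by (5.9). So $\|F\|_{4/3}\le C\sqrt ML\log k$ under both laws. Since $E^*F=0$, (5.5) yields
$$|EF|\le C\varphi^{1/4}\sqrt M\,L\log k\le CMe_k.$$

*Step 4: the large values.* Call a pair $s<t$ *linked* if $t-s>r$ and $\min(|\xi_s|,|\xi_t|)>\frac L2\sqrt{t-s}$.

The product $A_j^{(3)}B_j^{(3)}$ involves lags $t\in(r,3\cdot2^j]$, and lag $t$ occurs at most $t$ times. We have $\sum_{j:\,3\cdot2^j\ge t}t2^{-j}\le6$. The centering terms are controlled by $\sum_j2^{j/2}E[|\xi_0|;|\xi_0|>L2^{j/2}]\le C/L$. Hence
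$$\sum_j|EA_j^{(3)}B_j^{(3)}|\le CL^{-2}+6\sum_{t>r}E\big[|\xi_0\xi_t|;\ (0,t)\text{ linked}\big].\tag{5.10}$$

Let $N_s$ count the times $t>s$ with $|\xi_t|>\frac L4\sqrt{t-s}$. Its mean is at most $4L^{-2}$, which is at most $1/4$ for large $k$. By Lemma 5.2(iii), $E(N_0^6|\mathcal F_{-\infty}^0)\le C$. Given $\mathcal F_{-\infty}^0$, the probability that some pair $(0,t)$ is linked is at most $\epsilon=\varphi+4L^{-2}$. Put $\Lambda=\epsilon^{-1/3}\ge1$.

First consider the linked pairs with $|\xi_t|\le\Lambda N_s^2|\xi_s|$. Those with $s=0$ contribute at most $\Lambda N_0^3\xi_0^2$, and contribute nothing unless some $(0,t)$ is linked. By the conditional Cauchy–Schwarz inequality, their expected contribution is at most $C\Lambda\epsilon^{1/2}$.

For the other linked pairs, stationarity lets us fix $t$ and sum over $s$. Here $|\xi_s|<|\xi_t|$. For $i\ge0$, consider the finitely many such $s$ with
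$$2^{-i-1}|\xi_t|<|\xi_s|\le2^{-i}|\xi_t|.$$
If $s$ is the earliest of them, then $N_s$ counts all the others and also counts $t$. So their number is at most $N_s\le(2^{i+1}/\Lambda)^{1/2}$. The total contribution is at most
$$\xi_t^2\sum_{i\ge0}2^{-i}(2^{i+1}/\Lambda)^{1/2}\le C\Lambda^{-1/2}\xi_t^2.$$

Thus (5.10) is at most $C\epsilon^{1/6}\le Ck^{-1/96}$. Steps 2–4 together prove (5.3). □

Both counterexamples use the following map. Let $J$ be a finite set of consecutive positive integers. Let $0<p\le1$ be such that $w_j=p2^j\ge1$ for $j\in J$. Take $0<s\le1$, $0\le\theta\le1/12$ and a sequence $I_t\in\{0,1\}$.

Call $t$ *$j$-active* if $I_t=1$ and $\sum_{u=1}^{2^j}I_{t-u}\le2w_j$. With $\tau(z)=\max(-1,\min(z,1))$, define for a real sequence $y$
$$R_{j,t}(y)=1(t\text{ is }j\text{-active})\,\frac{s}{\sqrt{w_j}}\ \tau\Big(\frac1{s\sqrt{w_j}}\sum_{u=1}^{2^j}I_{t-u}y_{t-u}\Big),$$
$$(\Psi y)_t=y_t-\frac\theta{|J|}\sum_{j\in J}R_{j,t}(y).\tag{5.11}$$
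We shall use the elementary inequality
$$z\tau(z)\ge\max(0,\ z^2-z^4/6).\tag{5.12}$$

Fix a time interval $[n,n']$ and the values of $I$ on it. The values $(I_t,y_t)$ for $t<n$ form the *history*. For a fixed history, $\Psi$ is a map of $R^{n'-n+1}$. It is *triangular*, meaning that its coordinate $t$ equals $y_t$ plus a continuous function of earlier coordinates. Triangular maps form a group and preserve Lebesgue measure.

**Lemma 5.4** *For a fixed history, $|\Psi y-\Psi y'|\ge(1-2\theta)|y-y'|$. If $\Psi$ and $\widetilde\Psi$ correspond to two histories, then $|\Psi y-\widetilde\Psi y|\le9\theta/\sqrt{|J|}$ for all $y$.*

*Proof* We have $|R_{j,t}(y)-R_{j,t}(y')|\le\sum_uP_{tu}|y_u-y_u'|$, where
$$P_{tu}=w_j^{-1}I_u\,1(t\text{ is }j\text{-active},\ 0<t-u\le2^j).$$
The row sums are at most $2$. The column sums are also at most $2$, because the window of the last active time in $(u,u+2^j]$ contains $u$ and all earlier active times in that interval. So $P$ has operator norm at most $2$, and the first claim follows.

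The history affects $R_{j,t}$ only if $t<n+2^j$ and $t$ is $j$-active for one of the two histories. Such a $t$ is among the first $\lfloor3w_j\rfloor$ times in $[n,n']$ with $I_t=1$. Let $\phi_j$ be $w_j^{-1/2}$ times the indicator of those times. The inner product of $\phi_i$ and $\phi_j$ is at most $3\cdot2^{-|i-j|/2}$, so $|\sum_j\phi_j|^2\le18|J|$. The second claim follows from $|\Psi y-\widetilde\Psi y|\le2\theta|J|^{-1}|\sum_j\phi_j|$. □

**Lemma 5.5** *Let $\Gamma$ and $\widetilde\Gamma$ be triangular. Suppose that $\Gamma^{-1}$ is $\Lambda$-Lipschitz and that $|\Gamma y-\widetilde\Gamma y|\le\epsilon$ for all $y$. If $\eta$ is a standard Gaussian vector, then the laws of $\Gamma\eta$ and $\widetilde\Gamma\eta$ are within total variation distance $\Lambda\epsilon/2$.*

*Proof* The map $T=\Gamma^{-1}\widetilde\Gamma$ is triangular, and $|Ty-y|\le\Lambda\epsilon$. The relative entropy of the law of $T\eta$ with respect to that of $\eta$ is
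$$\tfrac12E(|T\eta|^2-|\eta|^2)=\tfrac12E|T\eta-\eta|^2,$$
since $(T\eta-\eta)_t$ is independent of $\eta_t$. Apply Pinsker's inequality and then the map $\Gamma$. □

*Proof of Theorem 3.1* The function $m1_{S_f}$ is bounded, by (2.1) and Assumption 2.2, and it has bounded second derivatives near $x$. Taylor's formula and Assumption 2.1 give $E\widehat m_n(x)-m(x)=O(h^2)$. This bias is negligible because $nh^{d+4}\to0$.

Let $Z_t=h^{d/2}Y_tK_h(x-X_t)/f(X_t)$. A change of variables, as in (5.7), (5.9) and (5.14) of [5], gives
$$E|Z_0|\le Ch^{d/2},\qquad EZ_0^2\to\sigma^2(x),\qquad E|Z_0|^{2+\delta}\le Ch^{-d\delta/2},$$
and $E|Z_0Z_t|\le Ch^d$ for $t\ge1$.

Take $\xi_t=c_0Z_t$, with a fixed $c_0>0$ such that $E\xi_0^2\le1/4$. For every $D$ and $u$ we then have $|V^D(u)-V^D(1)|\le Cuh^d$. Let $k$ be the largest even integer with $2^k\le h^{-d/2}$. Then
$$M_k\le C,\qquad V(2^k)\to c_0^2\sigma^2(x).$$

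The bandwidth conditions give $c\log n\le k\le\frac12\log_2n$ for large $n$. So a bounded number of doublings takes $k$ beyond $\log_2n$. By (1.3), $e_k,e_{2k},e_{4k},\dots$ tend to zero uniformly. Lemma 5.3 and (5.1) now show that $V(u)\le C$ for $u\le n$, and that
$$\max_{k\le j\le\log_2n}|V(2^j)-V(2^k)|\to0.$$
By (5.2), $n^{-1}\operatorname{Var}\sum_{t\le n}Z_t\to\sigma^2(x)$.

Lindeberg's condition holds, since $n^{-\delta/2}E|Z_0|^{2+\delta}\le C(nh^d)^{-\delta/2}\to0$. Lemma 5.1 gives (3.1). □

*Proof of Theorem 3.2* *Construction.* Let $X_t$ be uniform on $[-1/2,1/2]^d$ and let $\eta_t$ be standard normal, all independent. Choose a shell $G=\{\varepsilon<\|u\|\le1/\varepsilon\}$ with $\mu=\int_GK>0$, and let $\lambda$ be its volume. Fix $\beta d<\gamma_1<\gamma_2<1$ and a small $\theta>0$.

For some $c_0>0$ there are arbitrarily large $n$ with $a(n)\ge c_0/\sqrt{\log n}$. Choose a rapidly increasing sequence $n_l$ of such integers, with $n_1$ large and $n_{l+1}\ge n_l^4$. Put $h_l=n_l^{-\beta}$. We may assume that the sets $G_l=h_lG$ are disjoint and lie in the cube.

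Let $\Psi_l$ be the map (5.11) with
$$I_t=1(X_t\in G_l),\quad p=\lambda h_l^d,\quad s=1,\quad J_l=\{j:n_l^{\gamma_1}\le2^j\le n_l^{\gamma_2}\}.$$
Then $|J_l|\ge c\log n_l$ and $\min_{J_l}w_j\to\infty$. Put $Y_t=(\Psi_l\eta)_t$ if $X_t\in G_l$. Put $Y_t=\eta_t$ if $X_t$ lies in no $G_l$.

The sequence $(X_t,Y_t)$ is strictly stationary. Since $Y_t$ is odd in $\eta$, we have $m\equiv0$. Also $|Y_t-\eta_t|\le1$, and this difference tends to zero uniformly as $X_t\to0$. So Assumptions 2.2 and 2.3 hold, with $\sigma^2(0)=\int K^2$.

*The mixing rate.* Fix two realizations of $(X_t,\eta_t)_{t\le0}$. Fix also one common realization of $\eta_1,\dots,\eta_{n-1}$ and of all $X_t$ with $t\ge1$. On $[n,n']$, the maps $\Psi_l$ act on disjoint sets of Gaussian coordinates.

If $n_l<n$, the part of the history that $\Psi_l$ uses is the same in both cases. Otherwise, Lemmas 5.4 and 5.5 bound the total variation distance for its coordinates by $6\theta/\sqrt{|J_l|}$. Add these bounds and integrate out the common variables. If $l_0$ is the first $l$ with $n_l\ge n$, we get
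$$\varphi(n)\le\sum_{l\ge l_0}\frac{6\theta}{\sqrt{|J_l|}}\le\frac{C\theta}{\sqrt{\log n_{l_0}}}\le a(n_{l_0})\le a(n),$$
provided that $\theta$ is small enough.

*The variance.* Take $n=n_l$ and $h=h_l$. We have
$$\sqrt{nh^d}\,\widehat m_n(0)=n^{-1/2}\sum_{t\le n}h^{-d/2}K(X_t/h)Y_t.$$
The corrections made by the maps $\Psi_i$ with $i<l$ are centered and $n_{l-1}$-dependent. Their part of this sum has second moment at most
$$(2n_{l-1}+1)\int_{\|u\|>\varepsilon h_{l-1}/h_l}K^2.$$
The part coming from $i>l$ has second moment at most $Cn_lh_l^{-d}h_{l+1}^d$. Both bounds tend to zero if $n_l$ increases fast enough.

What remains is $n^{-1/2}\sum_t(P_t-\theta|J_l|^{-1}\sum_jQ_{j,t})$, where
$$P_t=h^{-d/2}K(X_t/h)\eta_t,\qquad Q_{j,t}=h^{-d/2}K(X_t/h)R_{j,t}(\eta).$$
The $P_t$ are independent, with $EP_t^2\le\sigma^2(0)$. The sequence $Q_{j,t}$ is centered and $2^j$-dependent, and $|Q_{j,t}|\le\bar K(h^dw_j)^{-1/2}I_t$. Hence
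$$\frac1n\operatorname{Var}\sum_{t\le n}Q_{j,t}\le\frac{\bar K^2(p+2^{j+1}p^2)}{h^dw_j}\le3\bar K^2\lambda.$$

The expectation $EP_tQ_{j,0}$ vanishes unless $-2^j\le t<0$, and it has the same value for all such $t$. Put $Z=w_j^{-1/2}\sum_{u=1}^{2^j}I_{-u}\eta_{-u}$. Since $E(K(X_t/h)|I_t=1)=\mu/\lambda$, we find
$$\sum_tEP_tQ_{j,0}=\frac{\mu^2}\lambda E\Big[Z\tau(Z);\ \sum_{u=1}^{2^j}I_{-u}\le2w_j\Big].$$
As $w_j\to\infty$, the event has probability tending to one, and $Z\xrightarrow{\mathscr D}N(0,1)$. By (5.12) and Fatou's lemma, the last expectation has lower limit at least $1/2$. Also $2^j/n\to0$ uniformly on $J_l$. Therefore
$$\limsup_l\ n_lh_l^d\,E\widehat m_{n_l}(0)^2\le\sigma^2(0)-\theta\mu^2/\lambda+3\theta^2\bar K^2\lambda.$$
For small $\theta$ the right side is less than $\sigma^2(0)$. By Fatou's lemma, this is incompatible with (3.1). □

*Proof of Theorem 3.3* Scale the sequence so that $E\xi_0^2\le1/4$. Since $\varphi$ is nonincreasing, (1.4) implies that $\varphi(n)\to0$ and that $\sum_le_{2^l}<\infty$. Starting from the trivial bound $M_k\le2^k$ at a fixed large $k$, (5.4) shows that $\sup_kM_k<\infty$. Then (5.3) shows that $V(2^j)$ has a finite limit $V(\infty)$, and that
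$$|V(\infty)-V(2^j)|\le\varepsilon_j\to0.\tag{5.13}$$
The same numbers $\varepsilon_j$ serve for every strictly stationary sequence with second moment at most $1/4$ and coefficients at most $\varphi(\cdot)$.

By (5.2), $V(n)\to V(\infty)=\sigma^2$. If $\sigma^2=0$, then $S_n/\sqrt n\to0$ in $L^2$. If $\sigma^2>0$, Lindeberg's condition holds and Lemma 5.1 applies.

Suppose now that $\sigma_n\to\infty$. The sequence $\xi_t^{[b]}=(S_{tb}-S_{(t-1)b})/(2\sigma_b)$ has variance $1/4$ and coefficients at most $\varphi(\cdot)$. For each fixed $r$, two distinct terms of it have correlation at most $2\varphi^{1/2}(r)+2r\sigma_1/\sigma_b$ in absolute value. These correlations therefore tend to zero as $b\to\infty$.

Fix $j$ with $\varepsilon_j\le1/8$. For this sequence $V(2^j)\to1/4$ as $b\to\infty$, while $V(\infty)=b\sigma^2/(4\sigma_b^2)$. By (5.13), $\sigma^2>0$. □

*Proof of Theorem 3.4* *Parameters.* Let $k_l=16^{l+l_*}$ for $l\ge1$, where $l_*$ is a large absolute constant. Put
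$$\alpha_l=\min\{a(2^{2k_l}),k_l^{-1/2}\},\qquad\Delta_l=\alpha_l-\alpha_{l+1}.$$
The divergence assumption gives $\sum\sqrt{k_l}\,\alpha_l=\infty$. Since $\alpha_l=\sum_{i\ge l}\Delta_i$, it also gives $\sum\sqrt{k_l}\,\Delta_l=\infty$. Define recursively
$$\Lambda_0=1,\qquad\theta_l=\min\Big\{\frac1{12},\frac{\sqrt{k_l}\,\Delta_l}{6\Lambda_{l-1}}\Big\},\qquad\Lambda_l=\frac{\Lambda_{l-1}}{1-2\theta_l}.$$
Then $\sum\theta_l=\infty$. Otherwise $\Lambda_l$ would be bounded, and $\sum\sqrt{k_l}\,\Delta_l$ would converge.

*Construction.* Put $N_l=2^{k_l/2}$. Take independent innovations $\eta_t$ and $\zeta_t^{(l)}$. Here $\eta_t$ is standard normal, while $\zeta_t^{(l)}$ equals each of $\pm\sqrt{N_l}$ with probability $1/(2N_l)$ and is zero otherwise.

For centered, jointly stationary and jointly finitely dependent sequences, write $\langle y,z\rangle=\sum_tEy_tz_0$. This is a positive semidefinite form.

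Start with $\xi^{(0)}=\eta$. Given $\xi^{(l-1)}$, let $v_{l-1}=\langle\xi^{(l-1)},\xi^{(l-1)}\rangle$. Call $l$ a *jump stage* if $v_{l-1}\le2^{-i-1}$, where $i$ is the number of earlier jump stages. Put $c_l=\sqrt{v_{l-1}}$ at a jump stage and $c_l=0$ otherwise. Define
$$W^{(l)}=\xi^{(l-1)}+c_l\zeta^{(l)},\qquad s_l^2=\langle W^{(l)},W^{(l)}\rangle=v_{l-1}+c_l^2,\qquad\xi^{(l)}=\Psi_lW^{(l)}.$$
Here $\Psi_l$ is the map (5.11) with $I\equiv1$, $p=1$, $s=s_l$, $\theta=\theta_l$ and $J=\{k_l,\dots,2k_l-1\}$.

All these sequences are odd in the innovations, and hence centered. The variable $\xi_t^{(l)}$ depends on the innovations at times in $[t-r_l,t]$, where $r_l=\sum_{i\le l}2^{2k_i-1}\le2^{2k_l}$. Also $\sum c_l^2\le1$.

*Each map reduces the variance.* We prove by induction that
$$s_l\le1,\qquad s_l^2/2\le v_l\le(1-\theta_l/3)s_l^2.\tag{5.14}$$
The bound $s_l\le1$ follows from $v_{l-1}\le1$ and the definition of a jump stage. The induction hypothesis also gives $s_l^2\ge v_{l-1}\ge2^{-l}$.

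Write $W=W^{(l)}$, $s=s_l$ and $r=r_{l-1}\le2^{k_l/8}$. Each $\Psi_i$ changes every coordinate by at most $2^{-k_i/2}$. Hence $\|W_0\|_2\le C$ and $EW_0^4\le CN_l$. Let $Z=s^{-1}2^{-j/2}\sum_{u=1}^{2^j}W_{-u}$, where $j\in J$. Since $W$ is $r$-dependent, counting the nonzero covariances and fourth cumulants gives
$$|EZ^2-1|\le\frac{C(r+1)^2}{s^22^j},\qquad|EZ^4-3(EZ^2)^2|\le\frac{C(r+1)^3N_l}{s^42^j}.$$
For the sequence $R_j=R_{j,\cdot}(W)$ we also have
$$\big|s^{-2}\langle W,R_j\rangle-EZ\tau(Z)\big|\le Crs^{-1}2^{-j/2}.$$
All three errors are at most $C4^l2^{-k_l/8}$, which is uniformly small when $l_*$ is large. By (5.12), $\langle W,R_j\rangle\ge s^2/3$.

The sequence $R_j$ is $(2^j+r)$-dependent and bounded by $s2^{-j/2}$, so $\langle R_j,R_j\rangle\le4s^2$. It follows that
$$(1-2\theta_l)^2s^2\le v_l\le(1-2\theta_l/3+4\theta_l^2)s^2,$$
which proves (5.14).

There are infinitely many jump stages. Otherwise (5.14) and $\sum\theta_l=\infty$ would give $v_l\to0$, which would produce another jump stage.

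The sequence $\xi^{(l)}_t$ converges in $L^2$ to a centered strictly stationary sequence $\xi_t$, because $\sum c_l^2$ and $\sum2^{-k_l/2}$ are finite.

*The mixing rate.* Fix $l$ and $n\le n'$. Fix two realizations of the innovations at times $t\le0$. Fix also one common realization of $\eta_1,\dots,\eta_{n-1}$ and of all $\zeta_t^{(i)}$ with $t\ge1$. In both cases $(\xi_t^{(l)})_{n\le t\le n'}$ is the image of $(\eta_n,\dots,\eta_{n'})$ under a composition of translations and the maps $\Psi_1,\dots,\Psi_l$. Only the histories of these maps differ.

Exchange the histories one map at a time. If $r_i<n$, the part of the history that $\Psi_i$ uses depends only on the common innovations, so nothing changes. Otherwise, apply Lemmas 5.4 and 5.5 to the composition ending with $\Psi_i$, whose inverse is $\Lambda_i$-Lipschitz. The law of its output changes in total variation by at most
$$\frac{9\Lambda_i\theta_i}{2\sqrt{k_i}}\le\frac{6\Lambda_{i-1}\theta_i}{\sqrt{k_i}}\le\Delta_i.$$
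The later maps cannot increase this distance.

Integrate out the common innovations. The coefficient of $\xi^{(l)}$ at lag $n$ is then at most
$$\sum_{i:\,r_i\ge n}\Delta_i\le a(n).$$
So $|EFH-EF\,EH|\le a(n)EF$ for continuous $[0,1]$-valued functions $F$ and $H$ of finitely many past and future coordinates, respectively. This inequality passes to the limit $l\to\infty$ and then extends to indicators by approximation. Hence $\xi$ satisfies $\varphi(n)\le a(n)$.

*Failure of normality.* Let $l\to\infty$ through the jump stages, and write $N=N_l$ and $v=v_{l-1}\ge2^{-l}$. Then
$$\frac{S_N}{\sqrt{vN}}=\frac1{\sqrt{vN}}\sum_{t\le N}\xi_t^{(l-1)}+\frac1{\sqrt N}\sum_{t\le N}\zeta_t^{(l)}+o_P(1).\tag{5.15}$$
Indeed, the maps $\Psi_i$ with $i\ge l$ contribute at most $C\sqrt{N/v}\,2^{-k_l/2}\to0$. A jump of a later stage occurs by time $N$ with probability at most $N\sum_{i>l}1/N_i\to0$.

The two sums in (5.15) are independent. The first has variance $1+O(r_{l-1}^2/(vN))\to1$, so it is tight. The second converges in distribution to the difference of two independent Poisson variables of mean $1/2$. Along a subsequence, therefore, $S_N/\sqrt{vN}$ has a nondegenerate limit with a nonnormal convolution factor. By Cramér's decomposition theorem this limit is not normal. By convergence of types, no centering and scaling of $S_n$ gives the limit $N(0,1)$.

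Finally, $vN\to\infty$, so (5.15) and Fatou's lemma show that $\sigma_n$ is unbounded. The bound proved above gives $\varphi(n)\to0$, so we may choose $q$ with $\varphi(q)\le1/25$. For $n>b+q$, delete the $q$ terms after time $b$. The two remaining sums have correlation at most $2/5$ in absolute value, and hence $\sigma_n\ge\sigma_b/2-q\sigma_1$. Thus $\sigma_n\to\infty$. □
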